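\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath, amssymb, enumitem, geometry, hyperref}
\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\def\ep{\epsilon}
\def\Om{\Omega}
\def\pa{\partial}
\def\R{\mathbb{R}}
\def\G{\mathbb{G}}
\def\Lin{\mathcal{L}}
\def\Zad{Z_{\mathrm{ad}}}
\def\udes{u_{\mathrm{des}}}
\def\jy{\langle y\rangle}
\def\one{\mathbf{1}}

\begin{document}

\begin{center}
{\bf DENSE SETS OF STATES AND THE SHARP EXPONENT FOR TRACKING PROBLEMS WITH SUPERLINEAR-SUBCRITICAL CONTROLS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 20pt
\centerline{\bf Abstract}
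\noindent
This paper studies elliptic Dirichlet problems of order $2s\in(0,2]$ on bounded Lipschitz domains in $\R^n$, $n\ge3$. The control is the nonlinearity, which satisfies the Ambrosetti--Rabinowitz condition and has subcritical growth $|u|^{q-1}$. The cost tracks the state in $L^m$, $1<m<\infty$. Over closed sets of controls, optimal pairs exist if $q<2+2sm/n$. For every larger subcritical $q$ they can fail to exist, already for the fractional Laplacian and the Laplacian. If in addition $q>m+1$, the states of a single control can be dense in $L^m$, and both inequalities are necessary for this. The main result is that density can be generic. For $s<1$ and each subcritical $q$ with $q-1>n/(n-2s)$, we construct a smooth radial kernel $K$ comparable to $|x|^{-n-2s}$ such that, for a Baire generic positive $a\in W^{1,r}$, $n+1<r<\infty$, the bounded solutions of $-\Lin_Ku=a(x)|u|^{q-2}u$ are dense in $L^m$ for all $m<q-1$. In the same range of $q$, this also holds for $(-\Delta)^su=a(x)f(u)$, $0<s\le1$, with a suitable $f$ comparable to the power.

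\section{Introduction}

This paper asks which functions can be approximated by solutions of the superlinear equation
\begin{equation}\label{state}
Lu=g(x,u)\ \text{ in }\Om,\qquad u=0\ \text{ in }\R^n\setminus\Om .
\end{equation}
Here $\Om\subset\R^n$ is a bounded Lipschitz domain and $n\ge3$. Either $L=-\Lin_K$, with a kernel bounded below by a multiple of $|x|^{-n-2s}$, or $s=1$ and $L=-\Delta$. The nonlinearity satisfies the Ambrosetti--Rabinowitz condition and grows at most like $|u|^{q-1}$, where $2<q<2^*_s:=2n/(n-2s)$.

The question comes from optimal control. Siktar \cite{Si} proposed to treat $g$ as the control and to select, among the many states, one that is closest to a desired shape $\udes$. His cost measures distance in the energy norm. The closing remark of \cite{Si} observes that the argument does not cover the usual $L^2$ distance, because no energy bound for minimizing sequences is available. We therefore consider problems of the form
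\begin{equation}\label{macro}
\min\{\|u-\udes\|_{L^m(\Om)}\ |\ g\in\Zad,\ u\text{ solves }\eqref{state}\},\qquad 1<m<\infty .
\end{equation}

The dividing exponent is $q_m:=2+2sm/n$. If $q<q_m$ and $\Zad$ is closed, then \eqref{macro} is solvable for every kernel (Theorem \ref{thm:exist}). For every $q\in(q_m,2_s^*)$ and $L=(-\Delta)^s$, $0<s\le 1$, it can be unsolvable even when $\Zad$ has one element. If also $q>m+1$, that element can be chosen so that its states are dense in $L^m(\Om)$ (Theorem \ref{thm:sharp}). Density is impossible when $q\le\max\{q_m,m+1\}$.

Our main result, Theorem \ref{thm:generic}, shows that density does not require a control tailored to the targets. Let $n/(n-2s)<q-1<2^*_s-1$. For $s<1$ we construct a smooth, radially decreasing kernel comparable to $|x|^{-n-2s}$ with the following property. On every $\Om$, for a generic positive coefficient $a\in W^{1,r}(\Om)$, $n+1<r<\infty$, the solutions of
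\[
-\Lin_Ku=a(x)|u|^{q-2}u
\]
are dense in $L^m(\Om)$ for all $m<q-1$. These are the prototypical controls of \cite{Si}. We prove the same for $(-\Delta)^su=a(x)f(u)$, including $s=1$, with a suitable $f$ comparable to $|u|^{q-2}u$. All the solutions are bounded and have finite energy. Thus there are odd subcritical equations for which the infinitely many solutions of Ambrosetti and Rabinowitz \cite{AR} belong to a dense set of solutions.

The mechanism is the following. Any smooth $w$ solves \eqref{state} up to a defect $\sigma=Lw-g(x,w)$. We add to $w$ a cloud of tall narrow peaks, which is small in $L^m$. The nonlinear term turns each peak into a small charge, and the charges add up to $\sigma$. In Theorem \ref{thm:generic} the peaks are held in place by bumps of $a$ that are small in $W^{1,r}$.

We next place these results in the literature. The class of kernels is that of Servadei and Valdinoci \cite{SV}. The control of equations with several states goes back to Lions \cite{Li}, who used costs strong enough to bound the nonlinear term; see \cite{Ve} for recent work. The exponent $m=n(q-2)/2$ is the classical threshold for bootstrap arguments when $s=1$ \cite{QS}, and such arguments were applied to parabolic control problems in \cite{AQ}. Theorem \ref{thm:exist} adapts them. The new content of this paper is the converse direction.

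For positive solutions, the a priori bounds of Gidas and Spruck \cite{GS} were extended in \cite{BDGQ} to kernels comparable to the fractional kernel and asymptotic to it at the origin. Corollary \ref{cor:GS} shows that comparability alone is not enough once $q-1>n/(n-2s)$. For the Laplacian, entire solutions for sums of powers are studied in \cite{LN, BFP}, and a priori bounds for nonlinearities without scale invariance in \cite{So}. The closest flexibility results that we know concern \emph{singular} solutions with prescribed singular sets, for exponents at or above $n/(n-2)$ \cite{Pa, MP, CL}. We know of no earlier density theorem for the finite energy solutions of a fixed subcritical equation of this type.

Several ideas in the proofs are borrowed. Locating peaks by means of a coefficient goes back to \cite{FW}. The splitting into inner and outer problems follows \cite{DKW}, and the perturbation of the critical bubble follows \cite{AB}. Many small objects produce a macroscopic term in \cite{CM}. Absorbing a defect into microstructure and then applying Baire's theorem is familiar from convex integration \cite{DS}.

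Section \ref{sec:prelim} fixes the notation, states the problems and lists the results we quote. Section \ref{sec:found} contains a regularity lemma and the constructions. Section \ref{sec:main} proves the main theorems and discusses their consequences and limits.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $n\ge3$, $\Om\subset\R^n$ is a bounded Lipschitz domain, $0<s\le1$, $2<q<2^*_s$ and $n+1<r<\infty$. We write
\[
p:=q-1,\qquad q_m:=2+\frac{2sm}{n},\qquad q_\star:=1+\frac{n}{n-2s},\qquad \jy:=(1+|y|^2)^{1/2}.
\]
The norm of $L^k$ is $\|\cdot\|_k$, and $C_b$ denotes bounded continuous functions.

\begin{assumption}[Operators]\label{as:K}
If $s=1$, then $L=-\Delta$. If $s<1$, then $L=-\Lin_K$, where
\[
\Lin_Ku(x)=\frac12\int_{\R^n}\big(u(x+y)+u(x-y)-2u(x)\big)K(y)\,dy
\]
and the kernel satisfies:
\begin{enumerate}[label=\textbf{K\arabic*}]
\item $\min\{|x|^2,1\}K\in L^1(\R^n)$;
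\item $K(x)\ge c|x|^{-n-2s}$ for some $c>0$;
\item $K$ is even.
\end{enumerate}
\end{assumption}

Let $\widetilde X$ be the space of functions in the form domain of $L$ that vanish outside $\Om$. Let $\G$ be the inverse of $L$ with this exterior condition.

\begin{assumption}[Controls]\label{as:g}
A \emph{control} is a continuous function $g:\overline\Om\times\R\to\R$ such that, with $G(x,t):=\int_0^tg(x,t')\,dt'$:
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} $\|g\|_{W^{1,r}(\Om\times(-M,M))}\le C(M)<\infty$ for all $M>0$;
\item\label{A2} $|g(x,t)|\le a_1+a_2|t|^{q-1}$;
\item\label{A3} $g(x,t)/t\to0$ as $t\to0$, uniformly in $x$;
\item\label{A4} $0<\mu G(x,t)\le tg(x,t)$ for all $x$ and all large $|t|$, where $\mu>2$.
\end{enumerate}
An \emph{admissible set} $\Zad$ is a nonempty set of controls with common $C(\cdot),a_1,a_2,\mu$. It is \emph{closed} if it is closed under uniform convergence on bounded subsets of $\overline\Om\times\R$.
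\end{assumption}

Conditions \ref{A1}--\ref{A4} are those of \cite{Si}. By \ref{A1} and Morrey's inequality, a closed admissible set is compact. Closedness does not follow from \ref{A1}--\ref{A4}, since $g/k\to0$ and $0$ violates \ref{A4}. We assume it where it is needed.

A \emph{state} of $g$ is a weak solution $u\in\widetilde X$ of \eqref{state}. We call it \emph{positive} if $u\ge0$ and $u\not\equiv0$. The set of states is $\Sigma(g)$, and $\Sigma(\Zad):=\bigcup_{g\in\Zad}\Sigma(g)$. These sets contain $0$.

\subsection{Problem Statements}

\begin{problem}[Tracking]\label{pr:track}
Given $1<m<\infty$, $\udes\in L^m(\Om)$, $\lambda\ge0$ and $S\in L^{q-1}(\Om)$, minimize
\[
I_m(u,g):=\frac1m\|u-\udes\|_m^m+\lambda\int_\Om|g(x,S(x))|\,dx
\]
over all $g\in\Zad$ and $u\in\Sigma(g)$.
\end{problem}

The case $m=2$ is the one raised in \cite{Si}. Its solvability is tied to a second question.

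\begin{problem}[Reachable shapes]
Decide when $\Sigma(\Zad)$ is closed in $L^m(\Om)$, and when it is dense.
\end{problem}

\subsection{Background}

We use the following known facts.

\begin{enumerate}[label=\textbf{P\arabic*}, leftmargin=*]
\item\label{P1} The operator $\G:L^k(\Om)\to L^l(\Om)$ is compact if $1\le k,l\le\infty$ and $1/k-1/l<2s/n$. It is bounded if $1<k<l<\infty$ and $1/k-1/l=2s/n$. Indeed, the Dirichlet semigroup is sub-Markovian and compact on $L^2$, and the Sobolev inequality gives $\|e^{-tL}\|_{L^1\to L^\infty}\le Ct^{-n/2s}$. Integration in $t$ gives the first claim. For the semigroup bound and the second claim, see \cite{Va}.

\item\label{P2} Call $L$ \emph{regular} if it has a positive even fundamental solution $\Gamma$ with
\begin{equation}\label{Gamma}
\Gamma(x)+|x||\nabla\Gamma(x)|\le C|x|^{2s-n}.
\end{equation}
This holds for $(-\Delta)^s$. For regular $L$, the operator $\G$ has the symmetric nonnegative kernel
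\[
\G(x,y)=\Gamma(x-y)-H(x,y),\qquad H(x,y)=\int\Gamma(z-y)\,\omega_x(dz).
\]
Here $\omega_x$ is the exit distribution of the associated process, a probability measure on $\R^n\setminus\Om$. This is Hunt's formula; see \cite{FOT}, and \cite{FSV} for the density of $C_c^\infty(\Om)$ in $\widetilde X$. Consequently, for bounded $F$ supported in $\overline\Om$, the function $\G F$ is continuous in $\Om$ and
\[
|\G F-\Gamma*F|\le\sup_{\R^n\setminus\Om}|\Gamma*F|.
\]
Also, $H$ and $\nabla_yH$ are bounded for $y$ in a compact subset of $\Om$, uniformly in $x$. The same holds with $x$ and $y$ exchanged.

\item\label{P3} For $s<1$, the equation $(-\Delta)^sQ+Q=Q^p$ in $\R^n$ has a positive continuous radial solution $Q\le C\jy^{-n-2s}$ such that the kernel of $(-\Delta)^s+1-pQ^{p-1}$ in $L^2$ is spanned by $\pa_1Q,\dots,\pa_nQ$ \cite{FLS}.

\item\label{P4} Let $p_*=2^*_s-1$. For a suitable $c>0$, the functions $W_\rho(y)=c\rho^{(n-2s)/2}\langle\rho y\rangle^{2s-n}$ solve $(-\Delta)^sW=W^{p_*}$. The solutions of the linearized equation that are bounded and tend to $0$ at infinity are spanned by $\pa_\rho W_\rho$ and $\pa_1W_\rho,\dots,\pa_nW_\rho$ \cite{BE, DDS}.
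\end{enumerate}

Two elementary estimates will recur. First, if $\Gamma$ satisfies \eqref{Gamma} and $|h|\le\jy^{-\vartheta}$, then
\begin{equation}\label{conv}
|\Gamma*h|\le C\jy^{2s-\min\{\vartheta,n\}}\qquad(\vartheta>2s,\ \vartheta\ne n),
\end{equation}
and these functions $\Gamma*h$ are equicontinuous. Second, suppose that the points $x_i$ have mutual distances at least $cd$, and let $x_*$ be one nearest to $x$. Comparison with an integral gives
\begin{equation}\label{lattice}
d^n\sum_{x_i\ne x_*,\ |x-x_i|\le\rho}|x-x_i|^{\vartheta-n}\le C\rho^{\vartheta}\qquad(0<\vartheta<n).
\end{equation}

\section{Foundations}\label{sec:found}

\subsection{A Criterion for Admissibility}

Put $m_0:=n(p-1)/(2s)$, so that $q\le q_m$ is equivalent to $m\ge m_0$.

\begin{lemma}\label{lem:reg}
Let $\max\{p,n/(n-2s)\}<k<\infty$. There is $\delta>0$ with the following property. Suppose that $g$ satisfies \ref{A2}, that $u\in L^k(\Om)$ solves $u=\G g(\cdot,u)$, and that $\int_{\{|u|>M\}}|u|^{m_0}\le\delta$ for some $M\ge1$. Then $u\in\Sigma(g)$ and $\|u\|_\infty\le C_M$. The constants depend on $g$ only through $a_1,a_2$. In particular, every state is bounded.
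\end{lemma}

\begin{proof}
Write $g(\cdot,u)=Vu+h$ with $V=\one_{\{|u|>M\}}g(\cdot,u)/u$. Then $\|h\|_\infty\le C_M$ and $\int|V|^{n/2s}\le C\delta$. By \ref{P1}, the map $\phi\mapsto\G(V\phi)$ has norm at most $C_l\|V\|_{n/2s}$ on $L^l$ whenever $n/(n-2s)<l<\infty$. For small $\delta$, its norm is at most $1/2$ both on $L^k$ and on $L^l$ with $l=\max\{k,np/s\}$. The Neumann series gives $\|u\|_l\le C_M$. Hence $g(\cdot,u)$ is bounded in $L^{n/s}$, and \ref{P1} bounds $u$ in $L^\infty$. Finally, $\G$ maps $L^\infty$ into $\widetilde X$. The last assertion follows with $k=2^*_s>m_0$.
\end{proof}

\subsection{Construction of Controls with Prescribed States}

In this subsection $L=(-\Delta)^s$, $1<m<\infty$ and $q>q_m$. Fix $2<\mu<\min\{m+1,q_m\}$ and put $\nu=\mu-1$. Let $\mathcal C$ be the class of all $g\in C^1(\overline\Om\times\R)$ with
\[
g(x,0)=0,\qquad|\pa_tg|\le C_g|t|^{\nu-1},\qquad 0<\mu G(x,t)\le tg(x,t)\quad(t\ne0).
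\]
Since $\nu<m$ and $(\nu-1)/m<2s/n$, the map $N_g(u):=u-\G g(\cdot,u)$ is of class $C^1$ on $L^m(\Om)$. Its derivative is a compact perturbation of the identity.

The next lemma creates a new state by changing $g$ only at large values of $t$.

\begin{lemma}\label{lem:step}
Let $g\in\mathcal C$, and assume one of the following:
\begin{enumerate}[label=(\roman*)]
\item $w\in\Sigma(g)$ and $N_g'(w)$ is invertible;
\item $w\in C_c^\infty(\Om)$ and $q>m+1$.
\end{enumerate}
Then for all $\eta,M>0$ there are $\tilde g\in\mathcal C$ and $u\in\Sigma(\tilde g)$ such that
\[
\tilde g=g\ \text{ for }|t|\le M,\qquad|\tilde g-g|\le\eta|t|^p,\qquad\|u-w\|_m\le\eta,\qquad\|u\|_\infty>M.
\]
In case (i), $N'_{\tilde g}(u)$ is invertible.
\end{lemma}

\begin{proof}
\emph{Step 1: profiles.} Put $\delta=1/(8\mu)$. Choose a nondecreasing $\theta\in C^1(\R)$ that equals $0$ on $(-\infty,1-2\delta]$, $1$ on $[1-\delta,1+\delta]$, and $t^\nu$ on $[1+2\delta,\infty)$. Then
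\begin{equation}\label{ARtheta}
\mu\int_0^t\theta\le t\theta(t).
\end{equation}
For $t\le1+2\delta$ this holds because the integral is at most $4\delta\theta(t)$. Beyond that point, the difference of the two sides is constant.

The equilibrium measure of the closed unit ball has a continuous potential, equal to $1$ on the ball \cite{La}. Mollifying it gives a radial $0\le\varphi\in C_c^\infty(\R^n)$ with $|\Gamma*\varphi-1|<\delta/4$ on its support. For large $\ell$, the four terms of
\[
\Psi:=\varphi(\cdot-\ell e_1)+\varphi(\cdot+\ell e_1)-\varphi(\cdot-\ell e_2)-\varphi(\cdot+\ell e_2)
\]
have disjoint supports, and
\begin{equation}\label{flat}
|\Gamma*\Psi\mp1|<\delta/2\quad\text{on }\operatorname{supp}\Psi_\pm .
\end{equation}
As $\Psi$ is even and has mean zero, $|\Gamma*\Psi|\le C\jy^{2s-n-2}\le C\jy^{-n}$.

\emph{Step 2: sources.} Since $q>q_m$, we can choose $\gamma$ and $\kappa$ with
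\[
\frac{2s}{p-1}<\gamma<\frac nm,\qquad0<\kappa<n-\gamma m .
\]
In case (ii) we have $p>m$, so we can also arrange
\begin{equation}\label{extra}
\gamma(m-1)<2s,\qquad\kappa>n-2s-\gamma .
\end{equation}
For small $\ep>0$ put $T=\ep^{-\gamma}$ and $d=\ep^{\kappa/n}\gg\ep$. Let $C_i$ be the cubes of a grid of side $d$ that lie in $\Om$, and let $x_i$ be their centers. Define
\[
F^1(x):=\ep^{-\gamma-2s}\sum_i\Psi\Big(\frac{x-x_i}{\ep}\Big).
\]
The centers at distance at least $d/2$ from $x$ contribute at most $C\ep^{n-\gamma}d^{-n}|\log d|=o(1)$ to $\Gamma*F^1(x)$. If $x\notin\Om$, these are all the centers. By \ref{P2}, with $x_*$ the center nearest to $x$,
\begin{equation}\label{F1}
\G F^1(x)=T\,(\Gamma*\Psi)\Big(\frac{x-x_*}{\ep}\Big)+o(1)\quad\text{uniformly in }\Om .
\end{equation}
In particular $\|\G F^1\|_m^m\le Cd^{-n}\ep^{n-\gamma m}+o(1)\to0$.

In case (ii) we also need charges. For $\sigma\in L^\infty(\Om)$ let
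\[
D_\ep\sigma(x):=\sum_i\frac{\int_{C_i}\sigma}{\ep^n\int\varphi}\,\varphi\Big(\frac{x-x_i}{\ep}-\ell e_1\Big).
\]
By \eqref{extra}, the coefficients in this sum are $o(\ep^{-\gamma-2s})$. By \eqref{lattice},
\[
|\G D_\ep\sigma|\le C\|\sigma\|_\infty(1+\omega),\qquad\omega(x):=d^n(\ep+|x-x_*|)^{2s-n}.
\]
Again by \eqref{extra}, we have $\|\omega\|_\infty=o(T)$ and
\[
\|\omega\|_m^m\le Cd^{2sm}|\log\ep|+C\ep^{\kappa(m-1)+n-(n-2s)m}\to0,
\]
because the last exponent exceeds $2s-\gamma(m-1)$. The functions $D_\ep\sigma$ are bounded in $L^1$ and converge to $\sigma$ when tested against $C_b(\Om)$. So $\G D_\ep\sigma\to\G\sigma$ in $L^1$, by \ref{P1} and \ref{P2}. The bound by $1+\omega$ upgrades this to
\begin{equation}\label{Dconv}
\G D_\ep\sigma\to\G\sigma\quad\text{in }L^m(\Om).
\end{equation}

\emph{Step 3: the forced equation.} Put $\sigma=Lw-g(\cdot,w)\in L^\infty$, so that $N_g(w)=\G\sigma$. Let $X_1$ be a closed complement of the kernel of $N_g'(w)$. The space $\G(L^\infty)$ contains $C_c^\infty(\Om)$ and is dense in $L^m$. Hence there is a finite dimensional $E\subset L^\infty$ such that $(\phi,e)\mapsto N_g'(w)\phi-\G e$ is an isomorphism from $X_1\times E$ onto $L^m$. In case (i) we have $\sigma=0$ and $E=\{0\}$, so $D_\ep$ plays no role.

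By \eqref{F1} and \eqref{Dconv}, the maps
\[
(\phi,e)\mapsto N_g(w+\phi)-\G\big(F^1+D_\ep(\sigma+e)\big)
\]
converge in $C^1$ on bounded sets to $N_g(w+\phi)-\G(\sigma+e)$. So they have zeros $(\phi,e)$ tending to $(0,0)$. With $u=w+\phi$ and $F=F^1+D_\ep(\sigma+e)$ we obtain
\[
u=\G\big(g(\cdot,u)+F\big),\qquad\|u-w\|_m\to0 .
\]
For small $\ep$, the parts $F_\pm$ are smooth and have the same supports as $F^1_\pm$.

The quotient $g(\cdot,u)/u$ lies in $L^{m/(\nu-1)}$, and $m/(\nu-1)>n/(2s)$. Finitely many applications of \ref{P1} show that $u$ is bounded. Choose $k$ with $\max\{n/(2s),m/\nu\}<k<m/(\nu-1)$. Then
\[
\|u-\G F\|_\infty\le C\big\||u|^\nu\big\|_k\le C\|u\|_\infty^{\nu-m/k},\qquad0<\nu-m/k<1 .
\]
As $\|\G F\|_\infty\le CT$, this gives $\|u-\G F\|_\infty=o(T)$. By \eqref{flat} and \eqref{F1},
\begin{equation}\label{plateau}
|u/T\mp1|<\delta\quad\text{on }\operatorname{supp}F_\pm .
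\end{equation}

\emph{Step 4: absorbing the source.} Define
\[
\tilde g(x,t):=g(x,t)+F_+(x)\,\theta(t/T)-F_-(x)\,\theta(-t/T).
\]
By \eqref{ARtheta}, $\tilde g\in\mathcal C$. By \eqref{plateau}, $\tilde g(\cdot,u)=g(\cdot,u)+F$ and $\pa_t\tilde g(\cdot,u)=\pa_tg(\cdot,u)$. Thus $u\in\Sigma(\tilde g)$ and $N'_{\tilde g}(u)=N_g'(u)$. In case (i) this operator is invertible for small $\ep$. Finally, $\tilde g=g$ for $|t|\le T/2$, and
\[
|\tilde g-g|\le C\ep^{-\gamma-2s}(|t|/T)^p=C\ep^{\gamma(p-1)-2s}|t|^p .
\]
All the assertions follow when $\ep$ is small.
\end{proof}

\subsection{Two Equations with a Nondegenerate Peak}

For the rest of this section, $q_\star<q<2^*_s$. With $\alpha:=2s/(p-1)$, this means
\[
\frac{n-2s}{2}<\alpha<n-2s .
\]
Put $\beta:=\max\{1-\alpha,0\}$. Since $n\ge3$, the case $\alpha<1$ occurs only when $s>1/2$. Using also $n-2s\ge1$, we get
\[
(n-2s)(p-1)-2s=\frac{2s}{\alpha}(n-2s-\alpha)>\beta .
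\]
We may therefore fix $\tau$ with
\begin{equation}\label{tau}
\tau<n-2s,\qquad\tau p>n,\qquad\tau(p-1)>2s+\beta .
\end{equation}
Let $Y$ be the space of continuous functions on $\R^n$ with $\|\phi\|_Y:=\sup\jy^\tau|\phi|<\infty$. By \eqref{conv}, the functions $\Gamma*h$ with $|h|\le\jy^{-\tau p}$ form a precompact subset of $Y$. They tend to $0$ in $Y$ when $h\to0$ locally uniformly.

\begin{assumption}[Models]\label{as:model}
A \emph{model} is a pair $(L,f)$, with $L$ regular and $f\in C^1(\R)$ odd, such that:
\begin{enumerate}[label=\textbf{M\arabic*}]
\item\label{M1} $f'(t)/t^{\nu-1}$ is positive and nondecreasing on $(0,\infty)$, for some $\nu>1$.
\item\label{M2} For some $\Lambda>1$, we have $\Gamma(\Lambda x)=\Lambda^{2s-n}\Gamma(x)$ and $f(\Lambda^\alpha t)=\Lambda^{\alpha p}f(t)$.
\item\label{M3} For each $b>0$ there is a positive even solution $U_b$ of $U_b=\Gamma*(bf(U_b))$. Both $U_b$ and $\nabla U_b$ lie in $Y$ and depend continuously on $b$. With $V_b:=bf'(U_b)$, the bounded solutions of $\phi=\Gamma*(V_b\phi)$ are exactly the functions $c\cdot\nabla U_b$, $c\in\R^n$.
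\end{enumerate}
\end{assumption}

By \ref{M1} and \ref{M2}, $f(t)$ is comparable to $t^p$ for $t>0$, and $f'(t)\le C|t|^{p-1}$. Moreover,
\begin{equation}\label{ftheta}
f(\theta t)\le\theta^\nu f(t)\qquad(t\ge0,\ 0\le\theta\le1).
\end{equation}
Hence $a(x)f(t)$ is a control, with $\mu=\nu+1$, for every $a\in W^{1,r}(\Om)$ with $\min a>0$. By \eqref{conv}, $U_b+|\nabla U_b|\le C\jy^{2s-n}$.

\begin{proposition}\label{prop:models}
Let $q_\star<q<2^*_s$.
\begin{enumerate}[label=(\alph*)]
\item If $s<1$, there is a radially decreasing kernel $K$, smooth off the origin and with $c|x|^{-n-2s}\le K(x)\le C|x|^{-n-2s}$, such that $L=-\Lin_K$ and $f(t)=|t|^{q-2}t$ form a model.
\item If $0<s\le1$, there is $f$ such that $((-\Delta)^s,f)$ is a model. Any $\nu\in(1,p)$ may be prescribed in \ref{M1}.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: persistence.} Let $\Gamma_j$ be positive even kernels that satisfy \eqref{Gamma} with a common constant and converge pointwise to $\Gamma_0$. Let $f_j\to f_0$ in $C^1_{\mathrm{loc}}[0,\infty)$, with $f_j(0)=0$ and $0\le f_j'\le Ct^{p-1}$. The maps $T_j\phi:=\Gamma_j*f_j(\phi_+)$ are compact and of class $C^1$ on $Y$. They converge to $T_0$ in $C^1$ on bounded sets, by dominated convergence and the extra decay in \eqref{conv}.

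Suppose that $T_0$ has a positive even fixed point $U^0$, and that the kernel of $I-T_0'(U^0)$ consists of odd functions and has dimension at most $n$. The implicit function theorem in the even subspace gives even fixed points $U$ of $T_j$, for large $j$, converging to $U^0$. They are positive. By upper semicontinuity, the kernel of $I-T_j'(U)$ has dimension at most $n$.

We identify this kernel. The difference $\phi_h=U(\cdot+he_k)-U$ solves $\phi_h=\Gamma_j*(V^h\phi_h)$, where $|V^h|\le C\jy^{-\tau(p-1)}$ and $V^h\to f_j'(U)$ as $h\to0$. So the family $\phi_h/\|\phi_h\|_Y$ is precompact in $Y$. If $\|\phi_h\|_Y/|h|\to\infty$ along a sequence, this family would tend to $0$ in distributions along it, which is impossible. Thus $\phi_h/h\to\pa_kU$ in $Y$, and $\pa_kU$ lies in the kernel. These $n$ derivatives are independent because $U$ decays, so they span the kernel. Every bounded solution of the linearized equation lies in $Y$, by iteration of \eqref{conv}. This proves \ref{M3} at $b=1$ for $(\Gamma_j,f_j)$.

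\emph{Step 2: proof of (a).} For $\Lambda\ge2$ put $\rho_j=\Lambda^{j-(1-s)/2}$. Let $c_{n,s}|x|^{-n-2s}$ be the kernel of $(-\Delta)^s$, and set
\begin{equation}\label{kernel}
K(x):=\frac{c_{n,s}}{|x|^{n+2s}}+\sum_{j\in\mathbb Z}\Lambda^{2sj}\Big(\frac{\rho_j^2}{4\pi}\Big)^{n/2}e^{-\rho_j^2|x|^2/4}.
\end{equation}
The function $|x|^{n+2s}K(x)$ is smooth off the origin and invariant under $x\mapsto\Lambda x$. Hence it is bounded. The symbol of $L$ is
\[
\psi(\xi)=|\xi|^{2s}+\sum_{j\in\mathbb Z}\Lambda^{2sj}\big(1-e^{-|\xi|^2/\rho_j^2}\big),\qquad\psi(\Lambda\xi)=\Lambda^{2s}\psi(\xi).
\]
It is a Bernstein function of $|\xi|^2$, so $1/\psi$ is completely monotone in $|\xi|^2$ \cite{SSV}. Thus $\Gamma$ is a mixture of radial Gaussians. In particular it is radially decreasing, and $|x||\nabla\Gamma(x)|\le C\Gamma(x/2)$. Since $\psi\ge|\xi|^{2s}$,
\[
\Gamma(x)\le\frac{C}{|x|^n}\int\Gamma(y)e^{-|y|^2/|x|^2}dy\le C\int|\xi|^{-2s}e^{-|x|^2|\xi|^2/4}d\xi\le C|x|^{2s-n}.
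\]
So \eqref{Gamma} holds uniformly in $\Lambda$.

Let $\Lambda\to\infty$ with $\xi\ne0$ fixed. In the sum defining $\psi$, the term $j=0$ tends to $1$. The terms $j<0$ add up to $O(\Lambda^{-2s})$, and the terms $j>0$ add up to $O(\Lambda^{s-1}|\xi|^2)$. Therefore $\Gamma$ converges in distributions to the fundamental solution of $(-\Delta)^s+1$. By \eqref{Gamma} the convergence is pointwise off the origin. Step 1 applies with $U^0=Q$ from \ref{P3}. Indeed, a solution $\phi\in Y$ of the linearized limit equation has $Q^{p-1}\phi\in L^2$, so it lies in $H^{2s}$. Fix a large $\Lambda$ and put $U_b=b^{-1/(p-1)}U$.

\emph{Step 3: proof of (b).} Choose $0<\delta<p_*-p$ and put $k(t)=t^{p_*+\delta}+t^{p_*-\delta}$. For small $\eta>0$, consider
\begin{equation}\label{pertcrit}
U=\Gamma*\big(U^{p_*}+\eta k(U)\big)
\end{equation}
in the space of even continuous functions with norm $\sup\jy^{n-2s}|U|$. The equation is smooth near $W_\rho$, since $W_\rho$ is comparable to $\jy^{2s-n}$. At $\eta=0$, its linearization is a compact perturbation of the identity. To see this, note that $\Gamma*h=(\int h+o(1))\Gamma$ at infinity, uniformly for $|h|\le\jy^{-n-2s}$. By \ref{P4} the kernel is spanned by $\pa_\rho W_\rho$, and the range is the annihilator of $W_\rho^{p_*-1}\pa_\rho W_\rho$.

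The Lyapunov--Schmidt reduction gives one smooth scalar equation in $(\rho,\eta)$, which holds identically at $\eta=0$. After division by $\eta$, its left side at $\eta=0$ is a nonvanishing multiple of
\[
\int k(W_\rho)\,\pa_\rho W_\rho=\frac{d}{d\rho}\big(c_1\rho^{\delta(n-2s)/2}+c_2\rho^{-\delta(n-2s)/2}\big),\qquad c_1,c_2>0 .
\]
This function has a simple zero. So for small $\eta>0$, equation \eqref{pertcrit} has a positive even solution $U^0$ whose linearization is invertible on even functions. On odd functions the kernel has dimension at most $n$, by \ref{P4} and upper semicontinuity. By \eqref{conv}, the kernel is the same in $Y$.

Fix this $\eta$, a number $t_0>\max U^0$, and $\nu\in(1,p)$. Define $f_0\in C^1[0,\infty)$ by
\[
f_0=t^{p_*}+\eta k\ \text{ on }[0,t_0],\qquad f_0'(t)=f_0'(t_0)(t/t_0)^{\nu-1}\ \text{ for }t\ge t_0 .
\]
Then $f_0$ satisfies \ref{M1}, and $f_0'(t)\le Ct^{p-1}\min\{t,1/t\}^c$ for some $c>0$. For $\Lambda\ge2$ put
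\[
f(t):=\sum_{j\in\mathbb Z}\Lambda^{\alpha pj}f_0(\Lambda^{-\alpha j}t)\qquad(t\ge0),
\]
and extend $f$ oddly. It satisfies \ref{M1} and \ref{M2}, and $f'\le C|t|^{p-1}$ uniformly in $\Lambda$. Moreover $f\to f_0$ in $C^1_{\mathrm{loc}}[0,\infty)$ as $\Lambda\to\infty$. Step 1 applies. Fix a large $\Lambda$ and put $U_b(y)=U(b^{1/2s}y)$.
\end{proof}

\subsection{Absorbing a Defect into a Cloud of Peaks}

The next proposition is the core of the paper. It produces a solution for a whole open set of coefficients, which is what the category argument requires.

\begin{proposition}\label{prop:glue}
Let $(L,f)$ be a model, let $1\le m<p$, and let $a_0$ be positive and Lipschitz on $\overline\Om$. Suppose that $w,\sigma\in L^\infty(\Om)$ satisfy
\[
w=\G\big(a_0f(w)+\sigma\big),
\]
and that $\phi\mapsto\phi-\G(a_0f'(w)\phi)$ is injective on $C_b(\Om)$. Then for each $\eta>0$ there are $\ep>0$ and a Lipschitz function $a_*\ge a_0$ with $\|a_*-a_0\|_{W^{1,r}}\le\eta$ such that the following holds. For every $a\in C(\overline\Om)$ with $\|a-a_*\|_\infty\le\ep$, the equation $u=\G(af(u))$ has a bounded solution with $\|u-w\|_m\le\eta$. If $w,\sigma\ge0$, one can take $u\ge0$.
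\end{proposition}

\begin{proof}
If $w,\sigma\ge0$, we replace $f(t)$ by $f(t_+)$ throughout, so that every solution is nonnegative. Oddness of $f$ is used only for negative peaks, and none will occur in that case.

We may assume $m>n/(n-2s)$. By \ref{P1}, the injective operator in the statement is invertible. Also $\G(\sigma\one_{\Om'})\to\G\sigma$ uniformly as $\Om'\Subset\Om$ exhausts $\Om$. By the inverse function theorem in $C_b(\Om)$, we may therefore assume that $\sigma$ has compact support in $\Om$.

We will fix a small $\delta\in(0,1)$, large numbers $\ell$ and $A$, and finally a small $\ep\in\{\Lambda^{-j}:j\in\mathbb N\}$. Constants $C$ do not depend on $A$, once $\ep$ is small. All terms $o(1)$ are uniform in the index of the peak, in $a$, and in the unknowns $(v,z)$ introduced below.

\emph{Step 1: the cloud.} Fix $\tau'\in(\tau,n-2s)$ and set
\[
d^n:=\ep^{n-\alpha p},\qquad R:=\ep^{-\alpha/\tau'}.
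\]
Since $\alpha p=\alpha+2s<n$ and $\tau'p>n$, we have $d\to0$, $R\to\infty$, and
\begin{equation}\label{scales}
\ep^\alpha R^\tau\to0,\qquad d^n(\ep R)^{2s-n}=\ep^{-\alpha}R^{2s-n}\to0,\qquad\ep R/d\to0 .
\end{equation}
The charge $\mathsf Q(b):=\int bf(U_b)$ is positive and continuous in $b$. Choose points $x_i$ in a fixed compact subset of $\Om$, with mutual distances at least $cd$, and signs $\varsigma_i=\pm1$, such that
\begin{equation}\label{cloud}
d^n\sum_i\varsigma_i\mathsf Q(b_i)\,\delta_{x_i}\rightharpoonup\sigma,\qquad b_i:=a_0(x_i).
\end{equation}
To do so, take a grid of cubes $D$ of side $\sqrt d$ with centers $x_D$. In each $D$ that meets the support of $\sigma$, select $\lfloor|\int_D\sigma|/(d^n\mathsf Q(a_0(x_D)))\rfloor$ points of $cd\,\mathbb Z^n$, and give them the sign of $\int_D\sigma$. This is possible for a small fixed $c$, because $\sigma$ is bounded. There are at most $Cd^{-n}$ points.

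Fix a radial $0\le\chi_0\in C_c^\infty(B_1)$ with $y\cdot\nabla\chi_0(y)<0$ for $|y|=1/2$, and put $\chi=\chi_0(\cdot/\ell)$. With $\mathcal F(t)=\int_0^tf$, let
\[
P_b(z):=\int\nabla\chi(y+z)\,\mathcal F(U_b(y))\,dy .
\]
As $\ell\to\infty$, we have $\ell P_b(\ell z')\to\nabla\chi_0(z')\int\mathcal F(U_b)$, uniformly in $z'$ and in $b\in a_0(\overline\Om)$. Fix $\ell$ so that, for these $b$,
\begin{equation}\label{inward}
z\cdot P_b(z)\le-c_0<0\qquad\text{when }|z|=\ell/2 .
\end{equation}
Define
\[
a_*(x):=a_0(x)+A\ep\sum_i\chi\Big(\frac{x-x_i}{\ep}\Big).
\]
Then $\|a_*-a_0\|_{W^{1,r}}^r\le CA^r(\ep/d)^n\to0$.

Fix a continuous $a$ with $\|a-a_*\|_\infty\le\ep$. The unknowns are a function $v\in C_b(\Om)$ with $\|v-w\|_\infty\le\delta$, and shifts $z=(z_i)$ with $|z_i|\le\ell/2$. Put $\xi_i=x_i+\ep z_i$ and $B^i=B_{\ep R}(\xi_i)$. By \eqref{scales}, the doubled balls are disjoint. For $y\in B_R$ let
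\[
\tilde a_i(y)=a(\xi_i+\ep y),\qquad\tilde v_i(y)=\varsigma_i\ep^\alpha v(\xi_i+\ep y).
\]
Then
\begin{equation}\label{data}
|\tilde a_i-b_i-A\ep\chi(\cdot+z_i)|\le C\ep\jy,\qquad\sup_{B_R}\big(|\tilde a_i-b_i|+\jy^\tau|\tilde v_i|\big)=o(1).
\end{equation}

\emph{Step 2: the inner problems.} We drop the index $i$ in this step. We seek $(\Phi,c)\in Y\times\R^n$ with
\begin{equation}\label{inner}
\Phi=\Gamma*\tilde F+c\cdot\nabla U_b,\qquad\tilde F:=\one_{B_R}\,\tilde a\,f(\Phi+\tilde v),\qquad\int V_b\nabla U_b\,(\Phi-U_b)=0 .
\end{equation}
Consider the linear operator
\[
\mathcal A(\phi,c):=\Big(\phi-\Gamma*(V_b\phi)-c\cdot\nabla U_b,\ \int V_b\nabla U_b\,\phi\Big).
\]
By \eqref{conv}, it is Fredholm of index zero both on $Y\times\R^n$ and on $C_b(\R^n)\times\R^n$. Integrating its first component against $V_b\nabla U_b\in L^1$ gives $-J_bc$, where
\[
J_b:=\int V_b\,\nabla U_b\otimes\nabla U_b
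\]
is positive definite. Together with \ref{M3}, this shows that $\mathcal A$ is injective. Hence it is invertible on both spaces, uniformly for $b\in a_0(\overline\Om)$.

By \eqref{data}, the map $\Phi\mapsto\Gamma*\tilde F$ differs from $\Phi\mapsto\Gamma*(bf(\Phi))$ by $o(1)$ in $C^1$ on bounded subsets of $Y$. By the contraction principle, \eqref{inner} has exactly one solution in a fixed small ball around $(U_b,0)$. This solution depends continuously on $(v,z)$, and $\|\Phi-U_b\|_Y+|c|=o(1)$. Consequently,
\begin{equation}\label{innerest}
|\tilde F|\le C\jy^{-\tau p},\qquad\int\tilde F=\mathsf Q(b)+o(1),\qquad|\Phi|+\Gamma*|\tilde F|\le C\jy^{2s-n}.
\end{equation}
If $\tilde a$ and $\tilde v$ are even, then $(\Phi(-\,\cdot),-c)$ is also a solution. In that case uniqueness shows that $\Phi$ is even and $c=0$.

\emph{Step 3: the outer problem.} Fix a continuous radial $\zeta$ with $\one_{B_1}\le\zeta\le\one_{B_2}$, and put $\zeta_i=\zeta((\cdot-\xi_i)/(\ep R))$. Define
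\[
u:=v+\sum_i\varsigma_i\ep^{-\alpha}\zeta_i\,\Phi_i\Big(\frac{\cdot-\xi_i}{\ep}\Big),\qquad F:=af(u),
\]
\[
\mathcal T(v,z):=\G F-\sum_i\zeta_i\,\Gamma*(\one_{B^i}F).
\]
By \ref{M2},
\[
(\one_{B^i}F)(\xi_i+\ep y)=\varsigma_i\ep^{-\alpha p}\tilde F_i(y),\qquad\Gamma*(\one_{B^i}F)(\xi_i+\ep y)=\varsigma_i\ep^{-\alpha}\,\Gamma*\tilde F_i(y).
\]
Therefore
\begin{equation}\label{goal}
v=\mathcal T(v,z)\ \text{ and }\ c_i=0\text{ for all }i\quad\Longrightarrow\quad u=\G(af(u)).
\end{equation}
We claim that
\begin{equation}\label{outer}
\|\mathcal T(v,z)-\G(a_0f(v)+\sigma)\|_\infty=o(1).
\end{equation}
Outside the balls $B^i$ we have $u=v+o(1)$, by \eqref{scales} and \eqref{innerest}. The balls have total volume at most $C(\ep R/d)^n=o(1)$. By \ref{P1}, the part of $F$ outside them contributes $\G(a_0f(v))+o(1)$ to $\mathcal T$.

The remaining part is $\sum_it_i$, where $t_i=\G(\one_{B^i}F)-\zeta_i\,\Gamma*(\one_{B^i}F)$. By \eqref{innerest} and \ref{P2},
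\[
\int_{B^i}|F|\le Cd^n,\qquad\int_{B^i}F=\varsigma_id^n\big(\mathsf Q(b_i)+o(1)\big),\qquad|t_i(x)|\le Cd^n(\ep R+|x-\xi_i|)^{2s-n}.
\]
Fix $\rho>0$. By \eqref{lattice} and \eqref{scales}, the terms with $|x-x_i|\le2\rho$ have absolute sum at most $C\rho^{2s}+o(1)$. Likewise $\int_{B_{2\rho}(x)}\G(x,y)|\sigma(y)|\,dy\le C\rho^{2s}$. Now cut off the functions $y\mapsto\G(x,y)$ so that they vanish on $B_\rho(x)$ and are unchanged outside $B_{2\rho}(x)$. By \ref{P2}, they are then bounded and Lipschitz on compact subsets of $\Om$, uniformly in $x\in\Om$. So \eqref{cloud} applies to them uniformly in $x$. We obtain $|\sum_it_i-\G\sigma|\le C\rho^{2s}+o(1)$. As $\rho$ is arbitrary, \eqref{outer} follows.

Write $\mathcal K\phi=\G(a_0f'(w)\phi)$, and let $\Pi$ be the nearest point projection onto $\overline B_{\ell/2}$. Consider the map $(v,z)\mapsto(v',z')$ given by
\[
v'=w+(I-\mathcal K)^{-1}\big[\mathcal T(v,z)-w-\mathcal K(v-w)\big],\qquad z_i'=\Pi(z_i+J_{b_i}c_i).
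\]
For fixed $\ep$ it is continuous and compact, by \ref{P1} and \eqref{conv}. By \eqref{outer}, the bracket equals
\[
\G\big(a_0[f(v)-f(w)-f'(w)(v-w)]\big)+o(1).
\]
So $\|v'-w\|_\infty\le\delta$ if first $\delta$ and then $\ep$ are small. Schauder's theorem gives a fixed point $(v,z)$. It satisfies
\begin{equation}\label{fixed}
v=\mathcal T(v,z),\qquad z_i=\Pi(z_i+J_{b_i}c_i).
\end{equation}

\emph{Step 4: the multipliers vanish.} We first show that, at the fixed point,
\begin{equation}\label{osc}
|\tilde v_i(y)-\tilde v_i(0)|\le C\ep\jy^\beta\qquad(y\in B_R).
\end{equation}
If $\alpha\ge1$, this holds because $v$ is bounded. If $\alpha<1$, then $2s>1$. On $B^i$ we have
\[
v=\Gamma*(\one_{\Om\setminus B^i}F)-\int_\Om H(\cdot,y)F(y)\,dy .
\]
The function $F$ is bounded by $C$ off the balls, and each ball carries mass at most $Cd^n$. By \ref{P2} and \eqref{lattice} with $\vartheta=2s-1$, we get $|\nabla v|\le C$ on $B^i$. So the left side of \eqref{osc} is at most $C\ep^\alpha\min\{1,\ep|y|\}\le C\ep|y|^{1-\alpha}$.

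Drop the index $i$ again. Let $\Phi^0$ solve \eqref{inner} with $\tilde a$ and $\tilde v$ replaced by the constants $b$ and $\tilde v(0)$. These data are even, so the corresponding multiplier is zero. Subtracting the two equations, we find that $\phi=\Phi-\Phi^0$ satisfies
\begin{equation}\label{diff}
\mathcal A(\phi,c)=\big(\Gamma*(h+(V-V_b)\phi),\,0\big),
\end{equation}
where
\[
V=\one_{B_R}\,b\int_0^1f'\big(t(\Phi+\tilde v)+(1-t)(\Phi^0+\tilde v(0))\big)\,dt,
\]
\[
h=\one_{B_R}(\tilde a-b)f(\Phi+\tilde v)+V(\tilde v-\tilde v(0)).
\]
We have $|V|\le C\jy^{-\tau(p-1)}$, and $V-V_b\to0$ locally uniformly. Hence $\|\Gamma*|V-V_b|\|_\infty=o(1)$. By \eqref{data} and \eqref{osc},
\[
h=A\ep\,\chi(\cdot+z)\big(f(U_b)+o(1)\big)+h',\qquad|h'|\le C\ep\big(\jy^{1-\tau p}+\jy^{\beta-\tau(p-1)}\big).
\]
Both exponents are below $-2s$, by \eqref{tau} and $n-1\ge2s$. So $\|\Gamma*h'\|_\infty\le C\ep$.

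The invertibility of $\mathcal A$ on $C_b(\R^n)\times\R^n$ now gives $\|\phi\|_\infty\le C(A+1)\ep$. Integrate the first component of \eqref{diff} against $V_b\nabla U_b$, and use $\Gamma*(V_b\nabla U_b)=\nabla U_b$. Since $\int\chi(\cdot+z)f(U_b)\nabla U_b=-P_b(z)$, we obtain
\[
|J_bc-A\ep P_b(z)|\le C\ep+o(1)(A+1)\ep ,
\]
with $C$ independent of $A$. Take $A$ large and then $\ep$ small. By \eqref{inward}, $z_i\cdot J_{b_i}c_i<0$ whenever $|z_i|=\ell/2$.

On the other hand, if $|z_i|=\ell/2$, then \eqref{fixed} says that $J_{b_i}c_i$ is a nonnegative multiple of $z_i$. So every $z_i$ is interior, and \eqref{fixed} gives $c_i=0$. By \eqref{goal}, $u$ is a bounded solution. Finally, \eqref{innerest} and $(n-2s)m>n$ give
\[
\|u-v\|_m^m\le Cd^{-n}\ep^{n-\alpha m}=C\ep^{\alpha(p-m)}\to0 .
\]
As $\|v-w\|_\infty\le\delta$ with $\delta$ arbitrarily small, the proof is complete.
\end{proof}

\section{Existence and Nonexistence of Solutions to Control Problems}\label{sec:main}

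\subsection{Main Results}

We begin with the range in which states behave rigidly.

\begin{theorem}[Existence of minimizers]\label{thm:exist}
Let $L$ satisfy Assumption \ref{as:K}, let $\Zad$ be a closed admissible set, and let $1<m<\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $q<q_m$, or if $q=q_m$ and $m>n/(n-2s)$, then Problem \ref{pr:track} has a solution for all data.
\item If $q\le q_m$, then $\Sigma(\Zad)$ is closed in $L^m(\Om)$.
\item If $q\le\max\{q_m,m+1\}$, then $\Sigma(\Zad)$ is not dense in $L^m(\Om)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u_j\in\Sigma(g_j)$ be bounded in $L^m$. Along a subsequence, $g_j\to g\in\Zad$. Suppose that $q<q_m$, or that $q=q_m$ and $u_j$ converges in $L^m$. Then $|u_j|^{m_0}$ is equi-integrable, so Lemma \ref{lem:reg} bounds $u_j$ in $L^\infty$. By \ref{P1}, a subsequence converges uniformly to some $u\in\Sigma(g)$. This proves (ii).

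Suppose instead that $m=m_0>n/(n-2s)$. Then $m>p$, and $g_j(\cdot,u_j)$ is bounded in $L^{m/p}$. By \ref{P1}, a subsequence of $u_j$ converges almost everywhere to some $u\in L^m$. Vitali's theorem gives $u=\G g(\cdot,u)$, and Lemma \ref{lem:reg} with $k=m$ gives $u\in\Sigma(g)$.

Apply these arguments to a minimizing sequence. The tracking term is lower semicontinuous by Fatou's lemma. The control term converges by \ref{A2} and dominated convergence. This proves (i).

If $q\le q_m$, then (iii) follows from (ii), because states are bounded. If $p\le m$, Vitali's theorem shows that every $L^m$ limit of states solves $u=\G g(\cdot,u)$ for some $g\in\Zad$. So no bounded function outside $\widetilde X$ is such a limit.
\end{proof}

The exponents in Theorem \ref{thm:exist} cannot be raised.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $L=(-\Delta)^s$ with $0<s\le1$, let $1<m<\infty$, and let $q_m<q<2^*_s$. Fix $2<\mu<\min\{m+1,q_m\}$. Then there is a control $g$, for suitable $C(\cdot),a_1,a_2$, with the following properties.
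\begin{enumerate}[label=(\roman*)]
\item The closure of $\Sigma(g)$ in $L^m(\Om)$ contains an unbounded function $\udes$. For this target, with $\lambda=0$ or $S=0$, Problem \ref{pr:track} has no solution over any admissible set that contains $g$.
\item If $q>m+1$, then $\Sigma(g)$ is dense in $L^m(\Om)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Start from $g_0=|t|^{\mu-2}t$ and $u_0=0$. We apply Lemma \ref{lem:step} repeatedly to obtain $g_k\in\mathcal C$ and $u_k\in\Sigma(g_k)$. At step $k$ we use $\eta_k\le2^{-k}$ and $M_k=k+\max_{j<k}\|u_j\|_\infty$. On bounded sets, $g_k$ is eventually independent of $k$. So the limit $g$ is of class $C^1$ and satisfies \ref{A1}, \ref{A3} and \ref{A4}. It satisfies \ref{A2} because $|g|\le|t|^{\mu-1}+|t|^p$. By the choice of $M_k$, every $u_k$ is a state of $g$.

If $q>m+1$, use case (ii) of the lemma along a sequence $w_k\in C_c^\infty(\Om)$ that is dense in $L^m$. Then $(u_k)$ is dense too, and any unbounded element of $L^m$ can serve as $\udes$.

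Otherwise use case (i) with $w=u_{k-1}$. The set $E_k=\{|u_k|>k\}$ has positive measure. Choose the later tolerances so that $\sum_{j>k}\eta_j\le|E_k|^{1/m}$ for every $k$. Then $u_k$ converges in $L^m$ to a function $\udes$ with $\|\udes\|_{L^m(E_k)}\ge(k-1)|E_k|^{1/m}$. This function is unbounded.

In both cases, the infimum of $I_m$ is $0$ when $\lambda=0$ or $S=0$. It is not attained, because every state of every control is bounded.
\end{proof}

We now come to the main result. Let $\mathcal P:=\{a\in W^{1,r}(\Om):\min a>0\}$. It is an open subset of a Banach space, so its residual subsets are dense.

\begin{theorem}[Generic density of states]\label{thm:generic}
Let $q_\star<q<2^*_s$, and let $(L,f)$ be either of the two pairs of Proposition \ref{prop:models}, which do not depend on $\Om$:
\begin{enumerate}[label=(\alph*)]
\item $s<1$, $f(t)=|t|^{q-2}t$, and $L=-\Lin_K$ with the kernel \eqref{kernel};
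\item $0<s\le1$, $L=(-\Delta)^s$, and $f$ the function constructed there, comparable to $|t|^{q-2}t$.
\end{enumerate}
Then there is a residual set $\mathcal R\subset\mathcal P$ such that, for every $a\in\mathcal R$ and every $1\le m<q-1$:
\begin{enumerate}[label=(\roman*)]
\item the states of the control $a(x)f(t)$ are dense in $L^m(\Om)$;
\item the closure of its positive states in $L^m(\Om)$ contains every supersolution of the form $w=\G h$ with $h\in L^\infty(\Om)$ and $h\ge af(w)\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $a_0\in\mathcal P$ and $w\in L^\infty$. We first note that $I-\G\,a_0f'(\theta w)$ is injective for all but countably many $\theta>0$. Indeed, by \ref{M1} the potential $a_0f'(\theta w)$ increases strictly with $\theta$ wherever it is nonzero. By the min-max principle, each positive eigenvalue of the compact operator $\G^{1/2}a_0f'(\theta w)\G^{1/2}$ on $L^2$ increases strictly with $\theta$. So each of them equals $1$ at most once.

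For each rational $m\in[1,p)$, fix a countable base of open balls $B$ in $L^m(\Om)$. Let $\mathcal O_B$ be the interior of the set of $a\in\mathcal P$ for which $af$ has a state in $B$. Define $\mathcal O_B^+$ in the same way with nonnegative states. The boundary of an open set is nowhere dense, so
\[
\mathcal R:=\mathcal P\setminus\bigcup_B\big(\pa\mathcal O_B\cup\pa\mathcal O^+_B\big)
\]
is residual. Fix $a\in\mathcal R$. It suffices to treat rational $m$.

(i) Given $B$, choose $w\in C_c^\infty(\Om)\cap B$ and a Lipschitz function $a_0\in\mathcal P$ close to $a$. Choose $\theta$ near $1$, outside the countable exceptional set, with $\theta w\in B$. Apply Proposition \ref{prop:glue} to $\theta w$, with $\sigma=\theta Lw-a_0f(\theta w)$. Since $W^{1,r}(\Om)$ embeds in $C(\overline\Om)$, we obtain elements $a_*$ of $\mathcal O_B$ arbitrarily close to $a_0$. Hence $a\in\overline{\mathcal O_B}$. As $a\notin\pa\mathcal O_B$, it follows that $a\in\mathcal O_B$.

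(ii) Let $w=\G h$ be a nonzero supersolution, and let $B$ contain $w$ but not $0$. Choose a compact interval in $(0,1)$, with nonempty interior, on which $\theta w\in B$. For $\theta$ in this interval and all Lipschitz $a_0$ close enough to $a$, \eqref{ftheta} gives
\[
\theta h\ge\theta^{1-\nu}af(\theta w)\ge a_0f(\theta w).
\]
So the defect $\sigma=\theta h-a_0f(\theta w)$ is nonnegative. The argument of (i) shows that $a\in\mathcal O_B^+$, and a nonnegative state in $B$ is positive. Finally, $w=0$ is the limit as $\theta\to0^+$ of $\theta\,\G1$, which is a nonzero supersolution for small $\theta$.
\end{proof}

By Theorem \ref{thm:exist}(iii), assertion (i) is false for $m=q-1$.

\subsection{Discussion}

The first consequence is that arbitrarily small changes of a prototypical control can fit every shape, while typical shapes have no best fit.

\begin{corollary}[Prototypical controls]
Let $s<1$, $q_\star<q<2_s^*$ and $1<m<q-1$, and let $K$ be the kernel of Proposition \ref{prop:models}(a). Suppose that, for some $\delta>0$, the admissible set $\Zad$ contains every $a(x)|t|^{q-2}t$ with $\|a-1\|_{W^{1,r}}\le\delta$. Let $\lambda=0$ or $S=0$. Then the infimum in Problem \ref{pr:track} is zero for every target. The targets for which it is attained form a meagre subset of $L^m(\Om)$.
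\end{corollary}

\begin{proof}
The infimum is zero by Theorem \ref{thm:generic}. It is attained only if $\udes$ is a state. States are bounded, and $L^\infty(\Om)$ is meagre in $L^m(\Om)$.
\end{proof}

The second consequence concerns constant coefficients.

\begin{corollary}[Failure of the Gidas--Spruck theorems]\label{cor:GS}
Let $s<1$ and $q_\star<q<2_s^*$, and let $K$ be the kernel of Proposition \ref{prop:models}(a). Then $-\Lin_Ku=u^{q-1}$ has a bounded positive solution in $\R^n$. If $0\in\Om=-\Om$, then the positive solutions of the Dirichlet problem for this equation in $\Om$ are not uniformly bounded.
\end{corollary}

\begin{proof}
The entire solution is $U_1$ from \ref{M3}. For the second claim, run Steps 2 and 3 of the proof of Proposition \ref{prop:glue} with $a=a_0=1$ and $w=\sigma=0$. Use one positive peak at $x_1=0$, keep $z_1=0$, and restrict $v$ to even functions. The inner data are even, so $c_1=0$ and $\mathcal T$ preserves evenness. We obtain positive solutions with $u(0)=(U_1(0)+o(1))\ep^{-\alpha}\to\infty$.
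\end{proof}

For entire solutions the lower bound on $q$ is sharp. If $q\le q_\star$ and $K$ is comparable to the fractional kernel, there is not even a positive entire supersolution; see \cite{KL}.

\begin{remark}[Quadratic cost]
For the cost considered in \cite{Si}, the threshold is $q_2=2+4s/n$. Take, for example, the Laplacian in $\R^3$. Over closed admissible sets, the problem is always solvable when $q<10/3$. For each $q\in(10/3,6)$, some control has a set of states that is dense in $L^2$. For each $q\in(4,6)$, this holds for $a(x)f(t)$ with a fixed $f$ and generic $a$.
\end{remark}

\begin{remark}[Limitations]
We do not decide the solvability of Problem \ref{pr:track} when $q=q_m$ and $m\le n/(n-2s)$. In Theorem \ref{thm:sharp}, the bound $C(\cdot)$ in \ref{A1} is produced by the construction. In Theorem \ref{thm:generic}, either the kernel or the function $f$ is specially chosen. The proof does not apply to the pure power together with the exact fractional Laplacian or the Laplacian, because the Pohozaev identity then excludes the peak required by \ref{M3}.
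\end{remark}

\end{document}
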